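\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\newcommand{\G}{\mathcal{G}^r_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\bs}{\bar{s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Invariant Kernels on Grassmann Manifolds and\\ Mixtures of Projection Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how far a rotation-invariant kernel on a Grassmann manifold can depart from the projection Gaussian kernel. Such a kernel may depend on all $r$ principal angles between two $r$-dimensional subspaces of $\mathbb{R}^n$, whereas the projection Gaussian depends on a single number. We show that, for $n\ge 3r$, every continuous invariant positive definite kernel induces the same feature space distances as a mixture of projection Gaussians, up to a distortion of $9$. The distortion tends to $1$ on pairs of subspaces that differ through many small angles. With one further family of Gaussians, the bound $9$ holds on every Grassmann manifold except the circle. We then determine, up to absolute constants, the least Hilbert space distortion of every continuous invariant metric: it is the largest ratio between two of its values at the same projection distance. Finally, we consider metrics whose square is a sum over the principal angles. In rank at least two, only multiples of the projection metric have positive definite Gaussians at all bandwidths, and in high rank the projection metric is an asymptotically optimal substitute for each of the others. The proofs rest on two-sided estimates for spherical functions that are uniform in the dimension, the rank and the degree.
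\end{abstract}

\section{Introduction}

Image sets and videos are often summarized by linear subspaces, and learning from such data calls for a kernel on the Grassmann manifold $\G$ of $r$-dimensional subspaces of $\mathbb{R}^n$~\cite{Hamm,Wolf}. The kernel is normally required to be invariant under orthogonal changes of coordinates. It is then a function of the principal angles between its arguments.

Jayasumana \emph{et al.}~\cite{Jaya} examined five invariant metrics $d$ on $\G$, and found that $\exp(-\gamma d^2)$ is positive definite for all $\gamma>0$ for just one of them, the projection metric $d_P$. They suggested replacing the geodesic distance of a compact manifold by a nearby metric that passes this test. Their comparison leaves open whether $d_P$ is special, or merely happened to be on the list.

The distinction matters because $d_P$ weighs the angles in one particular way. A single right angle counts exactly as much as one hundred angles of about $5.7^\circ$. In an application, the first configuration might come from one outlying image and the second from a change of identity. There are infinitely many linearly independent invariant kernels, and one might expect some of them to place one of these pairs much closer together than the other.

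In this paper, we show that none does. Up to an absolute constant, every continuous invariant kernel measures distance by a function of $d_P$. For $n\ge 3r$, this function can be obtained by mixing the projection Gaussian kernels $\exp(-\gamma d_P^2)$ over $\gamma$ (Theorem~\ref{thm:main}). We use this to give a formula, again up to absolute constants, for the factor by which an arbitrary invariant metric must be changed before its Gaussians become positive definite (Theorem~\ref{thm:dist}). For metrics that are additive over the angles, we find the exact limit of this factor in high rank (Theorem~\ref{thm:add}). The main difficulty is to keep all constants independent of $r$ and $n$.

\section{Related Work}

Invariant kernels on $\G$ include the projection and Binet--Cauchy kernels~\cite{Hamm,Wolf}, various nonlinear functions of them~\cite{Harandi}, and heat and Mat\'ern kernels~\cite{Azangulov}. Our results apply to all of these. Random features that approximate the projection Gaussian were recently studied in~\cite{Delogne}. The geodesic Gaussian is not positive definite for all $\gamma$~\cite{Jaya,Feragen}, and in fact it is not positive definite for any $\gamma$~\cite{DaCosta}. These results concern individual constructions. Here, we constrain all invariant kernels at once.

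Our model is Schoenberg's theorem that continuous radial positive definite kernels on an infinite-dimensional Hilbert space are mixtures of Gaussians~\cite{Schoenberg}. There, dependence on a single distance is a hypothesis. On $\G$, invariant kernels are nonnegative combinations of spherical functions~\cite{Bochner}, which are Jacobi polynomials in $r$ variables~\cite{James}. This description is exact, but it does not by itself compare the values of a kernel at two configurations of angles.

The closest work known to us concerns asymptotics of these polynomials. Okounkov and Olshanski~\cite{OO} classified their limits when the rank tends to infinity and a fixed number of angles are nonzero. Projection Gaussians are among these limits. R\"osler and Voit~\cite{RV} approximated the polynomials by Bessel functions in fixed rank. For Euclidean spaces and noncompact symmetric spaces of rank one, Bray and Pinsky~\cite{BP} compared $1-\varphi$, where $\varphi$ is a spherical function, with a truncated quadratic. We need an estimate of the latter kind that holds at all points, in all ranks and dimensions, with the same constants. We are not aware of an earlier one.

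Averaging a Hilbert space embedding over a group and decomposing the result is a standard approach to embedding problems~\cite{AMM,ANV}, and we follow it. We also use the known fact that concave transforms of a Hilbert space metric embed with bounded distortion, see, e.g.,~\cite{MN}. Optimal embeddings of particular orbit spaces, including the one arising in real phase retrieval, are discussed in~\cite{Cahill}. In contrast, our formula covers every continuous invariant metric on $\G$.

\section{The Grassmann Manifold}

Throughout, $n\ge3$ and $q=n-r$. By passing to orthogonal complements, we may and do assume that $1\le r\le q$.

\subsection{Principal Angles and the Projection Metric}

Fix an orthonormal basis $e_1,\dots,e_r,f_1,\dots,f_q$ of $\mathbb{R}^n$. For $\theta\in\mathbb{R}^r$, let
\[
y(\theta)=\operatorname{span}\{\cos\theta_i\,e_i+\sin\theta_i\,f_i:1\le i\le r\},\qquad x_0=y(0).
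\]
The stabilizer of $x_0$ in $O(n)$ is $K=O(r)\times O(q)$. Every pair $(x,y)$ can be moved by $O(n)$ to a pair $(x_0,y(\theta))$ with $\theta\in[0,\pi/2]^r$, and the $\theta_i$ are its principal angles. A function of pairs is \emph{invariant} if it is unchanged by $O(n)$. We also regard such a function as a function of $\theta$.

Let $P_x$ be the orthogonal projection onto $x$. We write $s_i=\sin^2\theta_i$ and
\[
s(x,y)=d_P^2(x,y)=\tfrac12\|P_x-P_y\|_F^2=r-\operatorname{tr}(P_xP_y)=\sum_i s_i .
\]
We will also need
\[
\bs=\frac{rq}{n},\qquad \ts=s\Big(2-\frac{s}{\bs}\Big).
\]
Since $0\le s\le r\le2\bs$, we have $\ts\ge0$, and
\begin{equation}\label{eq:ts}
\ts\ge s\ \text{ if } s\le\bs,\qquad
\ts\ge r-s\ \text{ if } s\ge\bs,\qquad
\ts\ge s/2\ \text{ if } n\ge3r .
\end{equation}

\subsection{Rotations about a Subspace}

The quantity $\ts(x,y)$ measures how far $y$ can be moved while $x$ is held fixed.

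\begin{lem}\label{lem:rot}
Let $y\in\G$. The mean of $s(y,gy)$ over $g\in K$ is $\ts(x_0,y)$. Moreover, every number in $[0,\ts(x_0,y)]$ equals $s(y,gy)$ for some $g\in K$.
\end{lem}
\begin{proof}
Average $gP_yg^T$ over either $K$ or $K_0=SO(r)\times SO(q)$. The off-diagonal blocks average to zero because $q\ge2$, and the diagonal blocks average to scalar matrices. Their traces are $r-s$ and $s$, where $s=s(x_0,y)$. In both cases, the mean of $s(y,gy)$ is therefore
\[
r-\frac{(r-s)^2}{r}-\frac{s^2}{q}=2s-\frac{s^2}{\bs}.
\]
The second claim follows from the intermediate value theorem on the connected group $K_0$.
\end{proof}

\section{Theory of Invariant Kernels}

In this section, we recall how an invariant kernel decomposes into spherical functions, and then prove the estimates on which our main results depend.

\subsection{Spherical Functions}

\begin{mydef}
A kernel $N$ is \textbf{Hilbertian} if $N(x,y)=\|\psi(x)-\psi(y)\|^2$ for some map $\psi$ into a Hilbert space.
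\end{mydef}

For a symmetric kernel vanishing on the diagonal, this is equivalent to negative definiteness, and to positive definiteness of $e^{-\gamma N}$ for all $\gamma>0$~\cite[Section~5]{Jaya}. Hilbertian kernels are closed under nonnegative combinations and pointwise limits. If $k$ is positive definite and $k(x,x)=1$, then $1-k$ is Hilbertian.

The kernel $s$ is Hilbertian by definition. The kernel $\bs-s$ is the Frobenius inner product of $P_x-\frac rnI$ and $P_y-\frac rnI$. Hence $(1-s/\bs)^2$ is positive definite, and $\ts=\bs\,(1-(1-s/\bs)^2)$ is Hilbertian too. In particular, $e^{-\gamma s}$ and $e^{-\gamma\ts}$ are positive definite for all $\gamma>0$.

\begin{mydef}
Let $\pi$ be a continuous irreducible representation of $O(n)$ on a finite-dimensional real inner product space, acting by orthogonal maps, with a unit vector $v$ fixed by $K$. Put $\psi(gx_0)=\pi(g)v$. The kernel $\varphi(x,y)=\ip{\psi(x)}{\psi(y)}$ is called a \textbf{spherical function}.
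\end{mydef}

We use two classical facts~\cite{Bochner,Helgason}. First, every continuous invariant positive definite kernel on $\G$ equals $\sum_jw_j\varphi_j$, with spherical functions $\varphi_j$ and summable weights $w_j\ge0$. Second, the $K$-fixed vectors of $\pi$ are the multiples of $v$, so that
\begin{equation}\label{eq:prod}
\int_K\varphi(y,gy)\,dg=\varphi(x_0,y)^2 .
\end{equation}

If $N$ is continuous, invariant and Hilbertian, we may translate its embedding to have mean zero. Since $\int N(x,y)\,dy$ does not depend on $x$, the embedding then has constant norm. Its Gram kernel is thus a constant minus $N/2$, and the first fact gives
\begin{equation}\label{eq:exp}
N=\sum_jw_j(1-\varphi_j),\qquad w_j\ge0,\quad\sum_jw_j<\infty ,
\end{equation}
where the $\varphi_j$ are nonconstant.

\subsection{Moment Inequalities}

Fix a nonconstant spherical function $\varphi$. For $i\le r$ and $\alpha\le q$, let
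\[
X_{i\alpha}=d\pi(f_\alpha e_i^T-e_if_\alpha^T).
\]
These operators are skew-symmetric, and two of them commute if they share neither index. The function $\varphi(\theta)=\ip{v}{\exp(\sum_i\theta_iX_{ii})v}$ is positive definite on $\mathbb{R}^r$. It is also symmetric in the $\theta_i$, and even and $\pi$-periodic in each. Therefore,
\begin{equation}\label{eq:cos}
\varphi(\theta)=\E\prod_{i=1}^r\cos(2m_i\theta_i)
\end{equation}
for a finitely supported random vector $m\in\mathbb{Z}^r$ with exchangeable coordinates. We put
\[
a=\E\,m_1^2,\qquad b=\E\,m_1^2(m_1^2-1),\qquad c=\E\,m_1^2m_2^2,
\]
with $c=0$ if $r=1$. Thus $a>0$ and $b,c\ge0$. We call $\gamma=2a$ the \emph{bandwidth} of $\varphi$.

Differentiating~\eqref{eq:cos} at $0$, and permuting basis vectors by elements of $K$, we obtain
\begin{equation}\label{eq:mom}
\|X_{i\alpha}v\|^2=4a,\qquad
\|X_{i\alpha}^2v\|^2=16(a+b),\qquad
\|X_{i\alpha}X_{j\beta}v\|^2=\ip{X_{i\alpha}^2v}{X_{j\beta}^2v}=16c
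\end{equation}
for $i\ne j$ and $\alpha\ne\beta$. The next lemma treats the remaining pairs.

\begin{lem}\label{lem:share}
If $X=X_{i\alpha}$ and $Y=X_{j\beta}$ satisfy exactly one of $i=j$ and $\alpha=\beta$, then
\[
\|XYv\|^2=4a+\tfrac{16}{3}b,\qquad \ip{X^2v}{Y^2v}=8a+\tfrac{16}{3}b .
\]
\end{lem}
\begin{proof}
The commutator $[X,Y]$ comes from the Lie algebra of $K$, so it annihilates $v$. Also, $[[X,Y],Y]=-X$. Hence,
\[
\ip{X^2v}{Y^2v}-\|XYv\|^2=\ip{v}{(XXYY-XYXY)v}=\ip{v}{X[X,Y]Yv}=-\ip{v}{X^2v}=4a .
\]
Conjugation by a rotation in $K$ through $45^\circ$ sends $X$ to $(X+Y)/\sqrt2$ and $Y$ to $(Y-X)/\sqrt2$. This rotation therefore sends $(X^2-Y^2)v$ to $2XYv$. Comparing norms gives
\[
32(a+b)-2\ip{X^2v}{Y^2v}=4\|XYv\|^2 .
\]
Solving these two linear equations proves the lemma.
\end{proof}

We can now show that the fourth moments are controlled by the second, whatever the dimension and the degree.

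\begin{lem}\label{lem:mom}
We have $b\le9a^2$ and $c\le3a^2$. If $r\ge2$, then $b\le9c$. If $r\ge2$ and $n\ge3r$, then $c\le(1+4/r)a^2$.
\end{lem}
\begin{proof}
The Casimir operator of $O(n)$ is $\Omega=\Omega_K-\sum_{i,\alpha}X_{i\alpha}^2$, where $\Omega_K$ is minus the sum of the squares of the generators of the coordinate rotations in $K$. It is symmetric and commutes with $\pi$, so it is a scalar. Evaluating it at $v$ shows that this scalar is $4arq$.

The linear map $e_i\otimes f_\alpha\mapsto X_{i\alpha}v$ is $K$-equivariant. Hence $\Omega_K$ acts on $X_{11}v$ by the same scalar as on $\mathbb{R}^r\otimes\mathbb{R}^q$, namely $(r-1)+(q-1)=n-2$. It follows that
\[
\sum_{i,\alpha}\|X_{i\alpha}X_{11}v\|^2=4a\,(4arq-n+2).
\]
By~\eqref{eq:mom} and Lemma~\ref{lem:share}, the left side is
$16(a+b)+(n-2)(4a+\frac{16}3b)+16(r-1)(q-1)c$. Rearranging,
\begin{equation}\label{eq:cas}
\frac{n+1}{3}\,b+(r-1)(q-1)\,c=rq\,a^2-\frac n2\,a .
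\end{equation}
For $r=1$, this gives $b\le3a^2$, and we are done.

Let $r\ge2$, and consider $W=(X_{11}^2-X_{12}^2-X_{21}^2+X_{22}^2)v$. By~\eqref{eq:mom} and Lemma~\ref{lem:share},
\[
\|W\|^2=64(a+b)+64c-8\big(8a+\tfrac{16}3b\big)=64\big(\tfrac b3+c\big).
\]
Rotating through $45^\circ$ in both the $e_1e_2$ plane and the $f_1f_2$ plane sends $W$ to $2(X_{11}X_{22}+X_{12}X_{21})v$. By~\eqref{eq:mom}, this vector has norm at most $16\sqrt c$. Thus $b/3+c\le4c$, that is, $b\le9c$. Substituting $c\ge b/9$ in~\eqref{eq:cas} yields $(r+2)(q+2)\,b\le9rq\,a^2$, and so $b\le9a^2$.

The Cauchy--Schwarz inequality gives $c\le a+b$. Substituting $b\ge c-a$ in~\eqref{eq:cas} yields $(3rq-2n+4)\,c\le3rq\,a^2$. Since $3rq-2n+4\ge rq$, we obtain $c\le3a^2$. Finally, if $q\ge2r$, then~\eqref{eq:cas} gives
\[
\frac{c}{a^2}\le\frac{r}{r-1}\cdot\frac{2r}{2r-1}\le1+\frac4r. \qedhere
\]
\end{proof}

\subsection{Estimates Independent of the Dimension}

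\begin{thm}\label{thm:est}
Every nonconstant spherical function $\varphi$ with bandwidth $\gamma$ satisfies, at all pairs of points,
\begin{gather}
\gamma s-\tfrac32(\gamma s)^2\le1-\varphi\le\gamma s,\label{eq:local}\\
\tfrac1{12}\min\{1,3\gamma\ts\}\le1-\varphi^2\le\gamma\ts.\label{eq:global}
\end{gather}
\end{thm}
\begin{proof}
For an integer $m\ge0$, we have $\sin^2m\theta\le m^2\sin^2\theta$ and
\[
\sin^2m\theta=\sin^2\theta\sum_{j,l=1}^m\big(1-2\sin^2(j-l)\theta\big)
\ge m^2\sin^2\theta-\tfrac13m^2(m^2-1)\sin^4\theta .
\]
Put $z_i=2\sin^2(m_i\theta_i)\in[0,2]$. Since $|1-z_j|\le1$, the identity
$1-\prod_i(1-z_i)=\sum_iz_i\prod_{j<i}(1-z_j)$
shows that its left side is at most $\sum_iz_i$. Applying this bound to the partial products shows that it is at least $\sum_iz_i-\sum_{j<i}z_iz_j$. Taking expectations and using~\eqref{eq:cos},
\[
2as-\tfrac23b\sum_is_i^2-4c\sum_{j<i}s_is_j\le1-\varphi\le2as .
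\]
By Lemma~\ref{lem:mom}, the left side is at least $2as-6a^2s^2$. This proves~\eqref{eq:local}.

For~\eqref{eq:global}, it suffices to consider pairs $(x_0,y)$. The upper bound follows by integrating $1-\varphi(y,gy)\le\gamma s(y,gy)$ over $K$, using~\eqref{eq:prod} and Lemma~\ref{lem:rot}.

For $g\in K$, the unit vectors $\psi(y)$ and $\psi(gy)$ both have component $\varphi(x_0,y)$ along $v$. Hence $\varphi(y,gy)\ge2\varphi(x_0,y)^2-1$. By Lemma~\ref{lem:rot}, we can choose $g$ with $\gamma s(y,gy)=\min\{\frac13,\gamma\ts(x_0,y)\}$. Then~\eqref{eq:local} gives
\[
1-\varphi(x_0,y)^2\ge\tfrac12\big(1-\varphi(y,gy)\big)\ge\tfrac14\gamma s(y,gy),
\]
which is the lower bound.
\end{proof}

When no single angle is prominent, the Gaussian profile itself appears. We prove this through an approximate differential equation, as in the Stein--Tikhomirov approach to the central limit theorem~\cite{Tikh}.

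\begin{mydef}
Let $0<\epsilon\le\frac12$. A pair of distinct subspaces is \textbf{$\epsilon$-spread} if $\max_is_i\le\epsilon\min\{1,s\}$.
\end{mydef}

\begin{thm}\label{thm:clt}
Let $n\ge3r$, and let $\varphi$ be a nonconstant spherical function with bandwidth $\gamma$. At every $\epsilon$-spread pair,
\[
|\varphi-e^{-\gamma s}|\le14\,\epsilon^{1/3}\,(1-e^{-\gamma s}).
\]
\end{thm}
\begin{proof}
Such pairs exist only if $r\ge2$. Put $\delta=\epsilon^{1/3}$ and $G=1-e^{-\gamma s}$. Both $G$ and $1-\varphi$ lie in $[\gamma s-\frac32(\gamma s)^2,\gamma s]$. If $\gamma s\le\delta$, then $G\ge\gamma s/2$, so they differ by at most $3\delta G$. We may therefore assume that $\gamma s>\delta$.

We use the coordinates $u_i=-\log\cos^2\theta_i$, and put $U=\sum_iu_i$. Then $s_i\le u_i\le(1+2\epsilon)s_i\le2s_i$.

Let $\alpha>r$, and move $x_0$ by rotating $e_i$ towards $f_\alpha$ through an angle $t$. Relative to $y(\theta)$, this multiplies $\cos\theta_i$ by $\cos t$ and leaves the other angles unchanged. Thus $u_i$ increases by $t^2+O(t^4)$. Differentiating twice at $t=0$ and averaging over $\alpha$, we find that, whenever $u_i>0$,
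\begin{equation}\label{eq:der}
\frac{\partial\varphi}{\partial u_i}=\ip{\psi(y(\theta))}{T_i},\qquad
T_i=\frac1{2(q-r)}\sum_{\alpha>r}X_{i\alpha}^2v .
\end{equation}
Note that $\ip{T_i}{v}=-\gamma$ and $q-r\ge r$. By~\eqref{eq:mom} and Lemmas~\ref{lem:share} and~\ref{lem:mom}, for $i\ne j$,
\begin{align*}
\|T_i+\gamma v\|^2&\le4(a+b)-4a^2\le4a+32a^2,\\
\ip{T_i+\gamma v}{T_j+\gamma v}&\le\frac{2a+4b/3}{r}+4c-4a^2\le\frac{2a+28a^2}{r}.
\end{align*}
Let $Z=\sum_iu_i(T_i+\gamma v)$. Since $U^2\le r\sum_iu_i^2$, these bounds give $\|Z\|^2\le(3\gamma+15\gamma^2)\sum_iu_i^2$. Moreover,
$\sum_iu_i^2/U^2\le2\max_is_i/s\le2\epsilon\min\{1,1/s\}$. Therefore,
\[
\frac{\|Z\|^2}{\gamma^2U^2}\le\frac{6\epsilon}{\gamma s}+30\epsilon\le36\delta^2 .
\]

Let $F(t)$ be the value of $\varphi$ at the point with coordinates $tu$. By~\eqref{eq:der}, $F'(t)+\gamma UF(t)$ is the inner product of $Z$ with a unit vector for $0<t\le1$. Since $F(0)=1$, integration gives
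\[
|F(1)-e^{-\gamma U}|\le\|Z\|\int_0^1e^{-\gamma U(1-t)}\,dt\le6\delta\,(1-e^{-\gamma U}).
\]
By concavity, $G\le1-e^{-\gamma U}\le(1+2\epsilon)G\le2G$. Hence $|\varphi-e^{-\gamma s}|\le12\delta G+2\epsilon G\le14\delta G$.
\end{proof}

\section{Kernels and Metrics on $\G$}

We first describe all invariant kernels in terms of Gaussians. We then turn to invariant metrics in general, and finally to metrics that are additive over the angles.

\subsection{Mixtures of Projection Gaussian Kernels}

The following is our main theorem.

\begin{thm}\label{thm:main}
Let $n\ge3$, and let $N$ be a continuous invariant Hilbertian kernel on $\G$. There are finite positive measures $\mu,\nu$ on $(0,\infty)$ such that
\[
M=\int(1-e^{-\gamma s})\,d\mu(\gamma)+\int(1-e^{-\gamma\ts})\,d\nu(\gamma)
\qquad\text{satisfies}\qquad
\frac1{24}M\le N\le\frac{16}5M .
\]
If $n\ge3r$, we can take $\nu=0$, and require in addition that $|N-M|\le14\,\epsilon^{1/3}M$ at every $\epsilon$-spread pair, for all $\epsilon\in(0,\frac12]$.
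\end{thm}
\begin{proof}
Let $\varphi$ be a nonconstant spherical function with bandwidth $\gamma$. We claim that one of the two kernels $\sigma=s$ and $\sigma=\ts$ satisfies, at all pairs,
\begin{equation}\label{eq:claim}
\tfrac1{24}\min\{1,\gamma\sigma\}\le1-\varphi\le2\min\{1,\gamma\sigma\}.
\end{equation}
For $\sigma=s$, the upper bound always holds, by~\eqref{eq:local} and $|\varphi|\le1$. Also, $1-\varphi\ge(1-\varphi^2)/2$, so~\eqref{eq:global} gives
\begin{equation}\label{eq:low}
1-\varphi\ge\tfrac1{24}\min\{1,3\gamma\ts\}.
\end{equation}
If $n\ge3r$, then~\eqref{eq:ts} and~\eqref{eq:low} prove the claim with $\sigma=s$.

In general, let $S$ be the set of $(s_1,\dots,s_r)\in[0,1]^r$ with $s>\bs$ and $\gamma\ts<1$. This set is convex, because $\ts$ decreases with $s$ for $s\ge\bs$. By~\eqref{eq:global}, $\varphi$ does not vanish on $S$, so it has constant sign there.

Suppose that $S$ is empty or that $\varphi<0$ on $S$. We take $\sigma=s$. The lower bound in~\eqref{eq:claim} is trivial on $S$. Outside $S$, either $\ts\ge s$ or $\gamma\ts\ge1$, and it follows from~\eqref{eq:low}.

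Suppose instead that $\varphi>0$ on $S$. We take $\sigma=\ts$. The lower bound follows from~\eqref{eq:low}, and the upper bound is trivial where $\gamma\ts\ge1$. Where $\gamma\ts<1$, we have $\varphi>0$: this holds on $S$ by assumption, and for $s\le\bs$ because $1-\varphi\le\gamma s\le\gamma\ts$. Hence $1-\varphi\le1-\varphi^2\le\gamma\ts$ there. This proves the claim.

For $z\ge0$, we have
\begin{equation}\label{eq:min}
(1-e^{-1})\min\{1,z\}\le1-e^{-z}\le\min\{1,z\},
\end{equation}
and $2/(1-e^{-1})<16/5$. Now expand $N$ as in~\eqref{eq:exp}. Place the mass $w_j$ at the bandwidth of $\varphi_j$, in $\mu$ or in $\nu$ according to the choice of $\sigma$ for $\varphi_j$. Summing~\eqref{eq:claim} proves the first assertion, and summing Theorem~\ref{thm:clt} proves the second.
\end{proof}

\begin{cor}[Theorem~\ref{thm:main}]
Let $n\ge3r$, and let $k$ be a continuous invariant positive definite kernel on $\G$ with $k(x,x)=1$. There is a probability measure $\mu$ on $[0,\infty)$ such that the \textbf{projection Gaussian mixture} $k_*=\int\exp(-\gamma d_P^2)\,d\mu(\gamma)$ satisfies
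\[
\tfrac1{24}(1-k_*)\le1-k\le\tfrac{16}5(1-k_*)
\]
everywhere, and $|k-k_*|\le14\,\epsilon^{1/3}(1-k_*)$ at $\epsilon$-spread pairs.
\end{cor}
\begin{proof}
Apply the preceding proof to $N=1-k$, with the weights from the expansion of $k$. These sum to $1$. Place the weight of the constant spherical function at $\gamma=0$.
\end{proof}

The feature space distance of $k$ is $\sqrt{2-2k}$. Since $24\cdot16/5<81$, it agrees with that of $k_*$ up to distortion $9$.

Some distortion is unavoidable. At $s=1$, the Binet--Cauchy kernel $\prod_i\cos^2\theta_i$ equals $0$ for a single right angle, but tends to $1/e$ for many equal angles. The measure $\nu$ is needed when $n=2r$, because $N=\ts$ then vanishes at $(x,x^\perp)$. The circle $\mathcal{G}^1_2$ must be excluded, because the Hilbertian kernel $\sin^23\theta$ vanishes at $\theta=\pi/3$, where $s$ and $\ts$ are both positive.

\subsection{The Distortion of an Invariant Metric}

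\begin{mydef}
Let $d$ be a continuous invariant metric on $\G$. Its \textbf{distortion} $c_2(d)$ is the infimum of all $D$ such that $d^2\le N\le D^2d^2$ for some Hilbertian kernel $N$. Its \textbf{anisotropy} is
\[
A(d)=\sup\Big\{\frac{d(x,y)}{d(x',y')}:\ d_P(x,y)=d_P(x',y')>0\Big\}.
\]
\end{mydef}

By~\cite[Theorem~6.1]{Jaya}, $c_2(d)$ is the factor by which $d$ must be changed for its Gaussian to become positive definite at all bandwidths. The definition does not ask $N$ to be invariant. However, any admissible $N$ is continuous, and its average over $O(n)$ is again admissible, so we may assume that it is.

\begin{thm}\label{thm:dist}
For every $n\ge3$ and every continuous invariant metric $d$ on $\G$,
\[
\tfrac19A(d)\le c_2(d)\le24\,A(d).
\]
\end{thm}
\begin{proof}
The kernel $M$ in Theorem~\ref{thm:main} depends only on $s$. Hence two values of a continuous invariant Hilbertian kernel at the same $s$ differ by a factor of less than $81$. This proves the lower bound.

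For the upper bound, assume that $A=A(d)$ is finite, and put $\omega(u)=\max\{d(x,y):s(x,y)\le u\}$ for $u\ge0$. We first record two properties of $\omega$. If $g$ fixes $x$, then $d(y,gy)\le2d(x,y)$. Lemma~\ref{lem:rot} therefore gives
\begin{equation}\label{eq:om1}
\omega(\ts(x,y))\le2A\,d(x,y).
\end{equation}
Next, let $u,w>0$. A pair with $s\le w$ has $\sum_i\theta_i^2\le\pi^2w/4$. With $J=\lceil\frac\pi2\sqrt{w/u}\,\rceil$, consecutive points in the chain $y(j\theta/J)$, $0\le j\le J$, have $s\le u$. Thus $\omega(w)\le J\omega(u)$. Since $J^2\le(1+\pi^2/4)(1+w/u)$,
\begin{equation}\label{eq:om2}
\omega(w)^2\le\tfrac72\,(1+w/u)\,\omega(u)^2 .
\end{equation}

Define $\Phi(w)=\inf_{u>0}(1+w/u)\,\omega(u)^2$. By~\eqref{eq:om2}, $\frac27\omega^2\le\Phi\le2\omega^2$. The function $\Phi$ is concave, nondecreasing and bounded, and it tends to $0$ at $0$. Hence $\Phi(w)=\int\min\{w,u\}\,d\lambda(u)$ for the positive measure $\lambda=-\Phi''$ on $(0,\infty)$. By~\eqref{eq:min}, the function $B(w)=\int u(1-e^{-w/u})\,d\lambda(u)$ satisfies
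\[
\tfrac16\omega^2\le B\le2\omega^2 .
\]
Let $\delta=\min\{d(x,y):s(x,y)\ge\bs\}$ and $L=\min\{A\delta,\omega(\bs)\}$. The kernel
\[
N=B(\ts)+L^2s/\bs
\]
is Hilbertian. We show that $d^2/15\le N\le36A^2d^2$, which suffices because $6\sqrt{15}<24$.

By~\eqref{eq:om1}, $B(\ts)\le8A^2d^2$. If $s\ge\bs$, then $L^2s/\bs\le2A^2\delta^2\le2A^2d^2$. If $0<s\le\bs$, then~\eqref{eq:om2}, \eqref{eq:ts} and~\eqref{eq:om1} give
\[
L^2s/\bs\le\omega(\bs)^2s/\bs\le7\omega(s)^2\le7\omega(\ts)^2\le28A^2d^2 .
\]
In both cases, $N\le36A^2d^2$.

For the reverse bound, there are three cases. If $s\le\bs$, then $d^2\le\omega(\ts)^2\le6N$. If $s>\bs$ and $L=\omega(\bs)$, then $d^2\le\omega(2\bs)^2\le\frac{21}2L^2\le15N$.

Finally, suppose that $s>\bs$ and $L=A\delta$. Write the pair as $(x_0,y)$ with $y=y(\theta)$. Choose $y'=y(\theta')$ with $s(x_0,y')\ge\bs$ and $d(x_0,y')=\delta$, and let $z=y(\frac\pi2,\dots,\frac\pi2)$. By~\eqref{eq:ts}, $s(z,y)=r-s(x_0,y)\le\ts(x_0,y)$, and likewise for $y'$. Following the path $x_0,y',z,y$ and using~\eqref{eq:om1},
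\[
d(x_0,y)\le\delta+2A\delta+\omega(\ts(x_0,y))\le3L+\sqrt{6B(\ts(x_0,y))}\le\sqrt{15N(x_0,y)},
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Additive Metrics}

Three of the five metrics compared in~\cite{Jaya} have the form
\[
d_f=\Big(\sum_if(\theta_i)^2\Big)^{1/2},
\]
where $f$ is continuous on $[0,\pi/2]$, vanishes at $0$ and is positive elsewhere. Replacing $d_f$ by a multiple of $d_P$ incurs distortion at most
\[
R(f)=\sup_{0<\theta,\theta'\le\pi/2}\ \frac{f(\theta)/\sin\theta}{f(\theta')/\sin\theta'} .
\]
To show that no embedding does better in high rank, we need a comparison whose constant tends to $1$.

\begin{lem}\label{lem:comp}
Let $N$ be a continuous invariant Hilbertian kernel. If $s=s(x,y)$ and $s'=s(x',y')$ satisfy $s\ge48s'>0$, then
\[
\frac{N(x',y')}{s'}\ge\Big(1-\frac{3s'}{s}\Big)\frac{N(x,y)}{s}.
\]
\end{lem}
\begin{proof}
By~\eqref{eq:exp}, we may take $N=1-\varphi$. Then $N(x,y)/s\le\tau$, where $\tau=\min\{\gamma,2/s\}$. The function $z\mapsto z-\frac32s'z^2$ increases on $[0,1/(3s')]$. Hence, if $\gamma s'\le\frac13$, then~\eqref{eq:local} gives
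\[
N(x',y')/s'\ge\tau\big(1-\tfrac32s'\tau\big)\ge\tau(1-3s'/s).
\]
If $\gamma s'>\frac13$, note that $s'\le r/48\le\bs$. By~\eqref{eq:ts} and~\eqref{eq:low}, $N(x',y')/s'\ge1/(24s')\ge2/s\ge\tau$.
\end{proof}

The next theorem does not use the triangle inequality for $d_f$.

\begin{thm}\label{thm:add}
Let $2\le r\le n/2$.
\begin{enumerate}
\item The kernel $\exp(-\gamma d_f^2)$ is positive definite on $\G$ for all $\gamma>0$ if and only if $d_f$ is a multiple of $d_P$.
\item As $r\to\infty$, $c_2(d_f)\to R(f)\in[1,\infty]$, uniformly in $n\ge2r$.
\end{enumerate}
\end{thm}
\begin{proof}
For the first part, multiples of $d_P^2$ are Hilbertian. Conversely, suppose that $N=d_f^2$ is Hilbertian, and expand it as in~\eqref{eq:exp}. Write $\E_j$ for the expectation in~\eqref{eq:cos} associated with $\varphi_j$. For every angle $\theta$, additivity gives
\[
0=2N(\theta,0,\dots,0)-N(\theta,\theta,0,\dots,0)
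=\sum_jw_j\,\E_j\big[(1-\cos2m_1\theta)(1-\cos2m_2\theta)\big].
\]
All terms are nonnegative. Taking $\theta/\pi$ irrational shows that $c=0$ for each $\varphi_j$ with $w_j>0$. By Lemma~\ref{lem:mom}, $b=0$ as well, so $m_1\in\{-1,0,1\}$ almost surely. Hence $f(\theta)^2=N(\theta,0,\dots,0)$ is a multiple of $\sin^2\theta$.

For the second part, we already know that $c_2(d_f)\le R(f)$. Let $d_f^2\le N\le D^2d_f^2$, with $N$ invariant and Hilbertian. Fix $\theta,\theta'\in(0,\pi/2]$, and suppose that $r\sin^2\theta\ge48$. Apply Lemma~\ref{lem:comp} to pairs with angles $(\theta,\dots,\theta)$ and $(\theta',0,\dots,0)$. This yields
\[
D\ge\Big(1-\frac3{r\sin^2\theta}\Big)^{1/2}\,\frac{f(\theta)/\sin\theta}{f(\theta')/\sin\theta'} .
\]
Let $r\to\infty$, and then take the supremum over $\theta$ and $\theta'$.
\end{proof}

\section{Examples}

Table~\ref{tbl:ex} lists some consequences of our results. The constants for the arc length and the chordal F-norm are familiar from the circle and from real phase retrieval, respectively. The last two rows depend on the rank.

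\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Metric & Squared Distance & Order of $c_2$ & Limit of $c_2$ as $r\to\infty$\\
\hline
Projection & $\sum_i\sin^2\theta_i$ & $1$ & $1$\\
Arc length & $\sum_i\theta_i^2$ & $1$ & $\pi/2$\\
Chordal F-norm & $4\sum_i\sin^2(\theta_i/2)$ & $1$ & $\sqrt2$\\
Power, $1\le p<2$ & $\sum_i\sin^p\theta_i$ & $r^{(2-p)/4}$ & $\infty$\\
Clipped, $0<\eta\le1$ & $\sum_i\min\{\sin^2\theta_i,\eta^2\}$ & $\min\{\sqrt r,1/\eta\}$ & $1/\eta$\\
\hline
\end{tabular}
\caption{\textbf{Distortion of metrics on $\G$.} The orders hold with absolute constants for all $n\ge3$ and $r\le n/2$. The limits follow from Theorem~\ref{thm:add}.}
\label{tbl:ex}
\end{table}

The nonzero singular values of $P_x-P_y$ are the nonzero $\sin\theta_i$, each taken twice. The power distance is therefore a multiple of a Schatten norm raised to the power $p/2$, and hence a metric. For fixed $s$, its square lies between $s^{p/2}$ and $r^{1-p/2}s^{p/2}$, and both values occur when $s\le1$. Its anisotropy is thus $r^{(2-p)/4}$.

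The clipped distance $d_\eta$ is a natural way to limit the influence of a few outlying directions. By the Eckart--Young theorem,
\[
2d_\eta^2(x,y)=\min_Q\big\{\|P_x-P_y-Q\|_F^2+\eta^2\operatorname{rank}Q\big\},
\]
and the triangle inequality follows from the subadditivity of the norm and of the rank. For fixed $s$,
\[
\max\big\{\min\{s,\eta^2\},\,\eta^2s\big\}\le d_\eta^2\le\min\{s,r\eta^2\}.
\]
At $s=\min\{1,r\eta^2\}$, equal angles give $d_\eta^2=s$, while a single nonzero angle gives $d_\eta^2=\eta^2$. Hence $A(d_\eta)=\min\{\sqrt r,1/\eta\}$.

This obstruction cannot be detected on tangent spaces or on flat tori. Indeed, $d_\eta=d_P$ at short distances. On the torus $\{y(\theta)\}$, the Hilbertian kernel $\sum_i\eta^2\big(1-\exp(-\sin^2(\theta_i-\theta_i')/\eta^2)\big)$ realizes $d_\eta$ with distortion less than $1.26$, by~\eqref{eq:min}. On the whole manifold, in high rank, no embedding does asymptotically better than the one that ignores the clipping.

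\section{Conclusion}

We have shown that the projection metric governs every continuous invariant kernel on a real Grassmann manifold other than the circle. For $n\ge3r$, mixing projection Gaussians over the bandwidth reproduces the feature space distances of any such kernel up to an absolute constant, and almost exactly for subspaces that differ through many small angles. As a result, the cost of making an invariant metric usable in Gaussian kernels can be read from its variation at fixed projection distance.

These are statements about distances. They do not imply equal accuracy for a particular learning algorithm, and we have not tested that experimentally. We have also not optimized the constants in Theorems~\ref{thm:main} and~\ref{thm:dist}, or the exponent in Theorem~\ref{thm:clt}. Finding their best values, and extending the estimates to other compact symmetric spaces, are natural next steps.

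\end{document}
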